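# A Simple Proof of the Difficulty of Learning Power Law Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A power-law graphical model is one whose Markov graph has a number of vertices of degree $i$ proportional to $i^{-\beta}$. Tandon and Ravikumar showed that, for $\beta>3$, recovering a uniformly random such graph on $p$ vertices takes $\Omega(\log p)$ samples. Their proof rests on an asymptotic enumeration theorem of McKay and Wormald. In this paper, we give a short proof from first principles, by permuting the leaves of a single graph. It works for every $\beta>1$. We also reprove their lower bound for the Chung-Lu model, and strengthen it to show that the error probability tends to one.**

## I. Introduction

An undirected graphical model describes the dependencies among $p$ random variables by a graph, and *graphical model selection* is the problem of recovering that graph from $n$ samples. Tandon and Ravikumar [1] asked how large $n$ must be when the degrees follow a power law with exponent $\beta$. Their main theorem [1, Theorem 1] concerns a uniformly random graph with a prescribed power-law degree sequence and $\beta>3$. It says that every estimator fails with probability tending to one if $n$ is below a constant multiple of $\log p$.

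By an argument of [2], it is enough to show that many graphs have the prescribed degrees, and this count is the difficult part. In [1] it is obtained from the configuration model, together with an estimate from [3] for the probability that this model produces a simple graph. Such estimates are known for further degree sequences [4], including power laws with $\beta>5/2$ [5], but these too are substantial theorems. In related work, [6] derive necessary conditions for power-law graphs generated by the configuration model, through a reduction to channel coding. We know of no earlier proof of the theorem of [1] that avoids the configuration model.

Our main contribution is such a proof. A constant fraction of the vertices of a power-law graph are leaves. Relabelling the leaves changes no degree and cannot create a loop or a multiple edge, and it already produces enough distinct graphs. Our second contribution is a short proof of a stronger form of the Chung-Lu bound [1, Theorem 4].

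The tools are standard. Counting labellings by dividing out symmetries is classical [7]. Symmetries caused by low-degree vertices are studied in [8], and their effect on the entropy of network models in [9]. For the Chung-Lu model we combine the argument of [2] with the removal of atypical graphs, in the spirit of the converses for Erdős-Rényi graphs in [10]. We assume no result from these papers.

## II. Preliminaries

Let $\mathcal G_p$ be the set of simple graphs on $\{1,\dots,p\}$, and let $\mathcal X$ be a finite alphabet with $|\mathcal X|\ge2$. Each $g\in\mathcal G_p$ comes with a graphical model distribution $P_g$ on $\mathcal X^p$, about which we assume nothing further. A graph $G$ is drawn at random, and $\mathbf X$ consists of $n\ge1$ i.i.d. samples from $P_G$. An estimator is a map $\phi:\mathcal X^{np}\to\mathcal G_p$. Logarithms are natural, and limits are taken as $p\to\infty$ with $\beta$ fixed.

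As observed in [2], an estimator can be correct only if $G$ lies in its range $\mathcal R$, and it has no more outputs than inputs. Thus

$$P(\phi(\mathbf X)=G)\le P(G\in\mathcal R),\qquad |\mathcal R|\le|\mathcal X|^{np}.\tag{1}$$

### A. Random Power Law Graph Models

We use the same models as [1].

*1) Uniform Distribution:* An $(\alpha,\beta)$-graph [11], for $\beta>1$, has no isolated vertices and has exactly $\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$, for each $i$ from $1$ up to its maximum degree $\Delta$. We write $\mathcal G_{\mathcal U}(\alpha,\beta)$ for the uniform distribution on the $(\alpha,\beta)$-graphs in $\mathcal G_p$. We write $\mathcal G_{\mathcal U}(\alpha,\beta,D)$ for the uniform distribution on those with degree sequence $D=(d_1,\dots,d_p)$. In both cases the set of graphs must be nonempty for the distribution to be defined.

A *leaf* is a vertex of degree one. An $(\alpha,\beta)$-graph with $L$ leaves satisfies

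$$L=\lfloor e^\alpha\rfloor,\qquad \Delta\le e^{\alpha/\beta},\qquad \frac{(\beta-1)p}{\beta}\le e^\alpha.\tag{2}$$

The second relation holds because at least one vertex has degree $\Delta$. The third holds because $p\le e^\alpha\sum_{i\ge1}i^{-\beta}\le e^\alpha\left(1+\int_1^\infty x^{-\beta}dx\right)$. In particular, $\alpha\to\infty$ as $p\to\infty$.

*2) Chung-Lu Model:* Let $\beta>2$, and let $\overline w>0$, possibly depending on $p$. Put

$$\theta=\frac{\beta-2}{\beta-1}\in(0,1),\qquad w_i=\theta\,\overline w\left(\frac pi\right)^{1-\theta},\qquad \rho=\sum_{i=1}^p w_i.\tag{3}$$

Under $\mathcal G_{CL}(p,\overline w,\beta)$ [12], each pair $\{i,j\}$ of distinct vertices is an edge independently with probability $w_iw_j/\rho$. As in [1], the model includes the assumption $w_1^2\le\rho$.

## III. Lower Bounds

This section states the results and outlines the arguments. Complete proofs are in the Appendix.

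### A. Uniform Distribution

**A relabelling argument.** We begin with the main theorem. Throughout, let

$$\gamma=\min\left\{\frac12,\ 1-\frac1\beta\right\}.$$

**Theorem 1.** *Fix $\beta>1$ and $0<\epsilon<\gamma$. Suppose $G$ is drawn from $\mathcal G_{\mathcal U}(\alpha,\beta,D)$ or from $\mathcal G_{\mathcal U}(\alpha,\beta)$, and that*

$$n\le\epsilon\,\frac{\beta-1}{\beta\log|\mathcal X|}\log\left(\frac{(\beta-1)p}{\beta}\right).\tag{4}$$

*Then every estimator $\phi$ has $P(\phi(\mathbf X)\ne G)\to1$ as $p\to\infty$.*

The case $\beta>3$ gives Theorems 1 and 2 of [1], with any $\epsilon<1/2$.

*Proof Summary for Theorem 1:* By (1), (2) and (4), the estimator can output at most $\exp(\epsilon\alpha e^\alpha)$ graphs. The following proposition, proved by permuting leaves, shows that $G$ is uniform on at least $\exp((\gamma-o(1))\alpha e^\alpha)$ graphs.

**Proposition 1.** *Let $g\in\mathcal G_p$ have $L\ge1$ leaves and maximum degree $\Delta$, and put $K=\max\{\Delta,\sqrt L\}$. Then at least $L!/K^L$ graphs in $\mathcal G_p$ have the same degree sequence as $g$.*

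**A prescribed error probability.** The same count gives Theorem 3 of [1], without Fano's lemma.

**Corollary 1.** *Fix $\beta>1$, and let $G$ be as in Theorem 1. If an estimator has $P(\phi(\mathbf X)\neq G)\le\delta$, where $\delta\in[0,1]$ may depend on $p$, then*

$$n\ge(\gamma-o(1))\,(1-\delta)\,\frac{\beta-1}{\beta\log|\mathcal X|}\log\left(\frac{(\beta-1)p}{\beta}\right).$$

### B. Chung-Lu Model

The bound for this model is expressed through

$$\Lambda=\log\frac{p^\theta}{\theta^2\,\overline w}=\log\left(\frac{(\beta-1)^2}{(\beta-2)^2\,\overline w}\right)+\frac{\beta-2}{\beta-1}\log p.$$

**Theorem 2.** *Fix $\beta>2$ and $0<\epsilon<1/2$. Suppose $G$ is drawn from $\mathcal G_{CL}(p,\overline w,\beta)$, and that*

$$n\le\frac{\epsilon\,\overline w\Lambda}{\log|\mathcal X|}.\tag{5}$$

*Then every estimator $\phi$ has $P(\phi(\mathbf X)\ne G)\to1$ as $p\to\infty$.*

The theorem holds along any sequence of values of $p$ tending to infinity. So an error probability of at most $1/p$ requires $n=\Omega(\overline w\Lambda/\log|\mathcal X|)$, which is Theorem 4 of [1].

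*Proof Summary for Theorem 2:* With high probability, $G$ has about $\overline wp/2$ edges that avoid the first $\sqrt p$ vertices. Each such edge has probability at most about $e^{-\Lambda}$. A typical graph therefore has probability at most about $e^{-\overline wp\Lambda/2}$, and the range of the estimator holds too few graphs to collect appreciable probability.

## IV. Comparison with the Earlier Proofs

For the uniform distribution, the proof in [1] counts matchings in the configuration model, bounds the first two moments of $D$, and estimates $\prod_i d_i!$. It then invokes [3], which is proved by the switching method. Proposition 1 replaces all of these steps. The condition $\beta>3$ came from the second moment and from the hypothesis of [3], so it disappears with them. The distribution $\mathcal G_{\mathcal U}(\alpha,\beta)$ also needs no separate count of degree sequences.

The simplification costs nothing in the constant. For $\beta\ge2$, our lower bound on the logarithm of the number of graphs has leading term $\frac12\alpha e^\alpha$. This is also the leading term derived for $\beta>3$ in equation (9) of the supplement to [1]. (The statement of Proposition 1 in [1] omits the factor $\frac12$, which does not affect the theorems there.)

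For the Chung-Lu model, [1] estimate the entropy of $G$ by double integrals and apply Fano's lemma, under the assumption that the error probability is at most $1/p$. We use one edge count and Chebyshev's inequality, and obtain the bound for every fixed error probability below one.

## V. Conclusion

We have given elementary proofs of all four sample complexity lower bounds of [1]. For $(\alpha,\beta)$-graphs, the uncertainty about where the leaves attach is enough to force $\Omega(\log p)$ samples, at every exponent $\beta>1$. As in [1], the bounds use only the size of the sample space. They do not address the additional difficulty that particular choices of $P_G$ may create.

## Appendix: Proofs

***Proof of Proposition 1.*** Consider the $L!$ permutations of the vertices that fix every non-leaf of $g$. Each takes $g$ to a simple graph with the same degree sequence. Let $A$ be the number that take $g$ to itself. Two permutations $\sigma,\tau$ give the same graph exactly when $\sigma^{-1}\tau$ takes $g$ to itself, so there are $L!/A$ distinct images.

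It remains to show that $A\le K^L$. Suppose $g$ has $k$ edges that join two leaves. These edges are disjoint, and each of the other $L-2k$ leaves is adjacent to a non-leaf. A permutation that takes $g$ to itself is determined by the following choices.

- For each of the $k$ edges, one endpoint has at most $L\le K^2$ possible images. The other endpoint must go to the unique neighbour of that image.
- For each of the other leaves, its neighbour $v$ is fixed, so it must go to one of the at most $\Delta\le K$ neighbours of $v$.

Hence $A\le K^{2k}K^{L-2k}=K^L$. □

***Proof of Theorem 1.*** Let $N$ be the number of graphs on which $G$ is uniform, and let $g$ be one of them. In either model, they include every graph with the degree sequence of $g$. By (2), $L=\lfloor e^\alpha\rfloor$ and $K\le\max\{e^{\alpha/\beta},e^{\alpha/2}\}=e^{(1-\gamma)\alpha}$. Proposition 1 and the inequality $L!\ge(L/e)^L$ give

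$$\log N\ge L\big(\log L-1-(1-\gamma)\alpha\big)=(\gamma-o(1))\,\alpha e^\alpha.\tag{6}$$

By (4) and the last relation in (2), $np\log|\mathcal X|\le\epsilon\alpha e^\alpha$. So (1) yields

$$P(\phi(\mathbf X)=G)\le\frac{|\mathcal X|^{np}}{N}\le\exp\big(-(\gamma-\epsilon-o(1))\,\alpha e^\alpha\big)\to0.\qquad\square$$

***Proof of Corollary 1.*** Let $N$ be as above, and put $T=|\mathcal X|^{np}\ge4$. We claim that $\log T\ge(1-\delta)\log N$. This is clear if $T\ge N$. If $T<N$, then since $(\log x)/x$ decreases for $x\ge e$, we have

$$\frac{\log T}{\log N}\ge\frac TN\ge P(\phi(\mathbf X)=G)\ge1-\delta,$$

where the middle inequality is (1). Now divide the claim by $p\log|\mathcal X|$, and apply (6) and the last relation in (2). □

***Proof of Theorem 2.*** We write $a\sim b$ to mean $a/b\to1$.

First we check that $\overline wp\to\infty$. Since $n\ge1$, (5) gives $\overline w\Lambda\ge\log2$. On the other hand, $\overline w\Lambda=\overline w\log(1/\overline w)+\overline w\log(p^\theta/\theta^2)$ tends to zero uniformly over $0<\overline w\le p^{-1/2}$. So $\overline w>p^{-1/2}$ for all large $p$.

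Call a pair $\{i,j\}$ *light* if $i,j>\sqrt p$. Let $Z$ be the number of light edges of $G$, and let $\mu=\mathbb EZ$. From (3) and $\sum_{i\le x}i^{\theta-1}\sim x^\theta/\theta$, we get

$$\rho\sim\overline wp,\qquad \sum_{i\le\sqrt p}w_i=o(\rho),\qquad \sum_{i=1}^p w_i^2\le w_1\rho=o(\rho^2).$$

These estimates are uniform in $\overline w$, which only rescales the weights. Therefore

$$\mu=\frac1{2\rho}\left[\Big(\sum_{i>\sqrt p}w_i\Big)^2-\sum_{i>\sqrt p}w_i^2\right]\sim\frac{\overline wp}{2}\to\infty.\tag{7}$$

A light pair has $ij>p$, so its edge probability $w_1^2(ij)^{\theta-1}/\rho$ is at most

$$q:=\frac{w_1^2}{\rho}\,p^{\theta-1}\sim\theta^2\,\overline w\,p^{-\theta}=e^{-\Lambda}.$$

Since $w_1^2\le\rho$, we have $q\le p^{\theta-1}\to0$. Hence $\Lambda\to\infty$ and $\log(1/q)\sim\Lambda$.

Fix $\eta$ with $2\epsilon<\eta<1$. The edges are independent, so $\operatorname{Var}Z\le\mu$, and Chebyshev's inequality gives

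$$P(Z<\eta\mu)\le\frac{1}{(1-\eta)^2\mu}\to0.$$

Independence also shows that any particular graph with at least $\eta\mu$ light edges has probability at most $q^{\eta\mu}$. By (1), (5) and (7),

$$\begin{aligned}P(\phi(\mathbf X)=G)&\le P(Z<\eta\mu)+|\mathcal X|^{np}q^{\eta\mu}\\&\le o(1)+\exp\left(-\left(\frac\eta2-\epsilon-o(1)\right)\overline wp\Lambda\right)\to0.\qquad\square\end{aligned}$$
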